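# Algorithmic Randomness for General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss function supplies a notion of randomness for individual sequences: a sequence is random for a forecaster if no effective competitor can gain an unbounded amount at the forecaster's expense. For finite-window competitors judged by average loss, Frongillo and Nobel showed that only the property elicited by the loss matters. We determine what matters when all effective competitors are allowed, for computable losses on a finite outcome space. The random sequences are exactly the Martin-Löf random paths of processes with finite total regret, and a one-round inequality decides when randomness for one loss implies randomness for another. Our principal result says when unpredictability guarantees true randomness. For a regular value of a real-valued property, every random sequence computes a Martin-Löf random sequence if and only if the bid-ask spread of the loss is at most quadratic, on average, over arbitrarily long ranges of scales. Among the Bregman divergences of power functions, which all elicit the mean, squared loss is the exact threshold.

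**Keywords:** algorithmic randomness, property elicitation, randomness extraction, prediction markets.

## 1. Introduction

A forecast is usually checked by asking whether anyone could have done better. When nobody could, it is tempting to attribute the remaining errors to chance. For logarithmic loss this is justified: the sequences on which no effective competitor beats a probability forecast are the random sequences of Martin-Löf (1966). Many forecasts, however, report only a statistic such as a mean, and are scored by some other loss.

Nobel (2004) and Frongillo and Nobel (2020) studied such forecasts through *memoryless* sequences, on which no finite-window rule improves the average loss of a constant prediction. Frongillo and Nobel proved that these sequences are determined by the property $\Gamma$ elicited by the loss. Their weak limits are $\Gamma$-gale differences, that is, processes whose conditional value of $\Gamma$ is constant. A memoryless sequence can be computable, however, and the authors ask about adaptive settings and richer classes of predictors. For the class of all effective predictors, three questions arise. Which stochastic processes describe the unpredictable sequences? When do two losses have the same unpredictable sequences? And must an unpredictable sequence contain true randomness, in the sense that fair coin tosses can be computed from it?

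We answer the first two questions for all computable losses on a finite outcome space, and for forecasters that adapt to the past. No convexity, differentiability or mixability is assumed. The relevant processes are those under which the forecaster has finite total regret (Theorem 3). The complete invariant of a loss is its regret function, smoothed in Hellinger distance (Theorem 4).

The third question is the hardest, and Theorem 12 settles it for regular values of real-valued properties. Either a single algorithm turns every unpredictable sequence into a Martin-Löf random one, or some unpredictable sequence computes no Martin-Löf random sequence at all. An explicit one-round quantity decides which. For example, the Bregman divergences of $|x|^q$ all have the same memoryless sequences, but they fall in the first case when $q\le 2$ and in the second when $q>2$. We end with applications to Kolmogorov complexity and prediction markets.

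### 1.1. Related Work

Randomness relative to a mixable loss is due to Vovk (2001, 2015). The latter paper compares smooth mixable losses for binary outcomes through their curvature, and identifies those equivalent to log loss. Theorem 4 gives a necessary and sufficient comparison without smoothness or mixability, for any finite number of outcomes.

Theorem 3 uses the compactness argument behind the tests of Levin (1973) for classes of measures; see Bienvenu et al. (2011). Vovk and Shen (2010) and de Cooman, Persiau, and De Bock (2023) connect such tests with betting, the latter for interval forecasts. There the conditional distributions obey a hard constraint, while here they may violate it at a price. The pricing functional is a convex risk measure (Föllmer and Schied, 2002).

Extraction from adaptively biased sources begins with Santha and Vazirani (1986). Beigi, Etesami, and Gohari (2017) extract a bit by stopping a martingale at a barrier, and Beigi et al. (2017) classify the sources with a hard constraint that permit extraction. Our extractor is a multiscale version of the barrier rule. Bienvenu and Monin (2012) study effective extraction for classes of measures, and Freer and Kjos-Hanssen (2013) study extraction from sparsely corrupted random sequences.

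Miller (2011) and Greenberg and Miller (2011) constructed sequences of effective dimension $1/2$ and $1$ that compute no Martin-Löf random sequence. Hudelson (2014) and Jananthan (2021) give quantitative refinements. Our impossibility proof has the outline of the bushy tree method (Kumabe and Lewis, 2009; Greenberg and Miller, 2011), with cheap randomized strategies in place of trees. The new ingredient is a way to bias an output bit by $\delta$ at a cost much smaller than $\delta^2$. This is what allows the argument to reach the threshold of Kakutani (1948).

## 2. Random Sequences and Elicitation

This section fixes the setting and defines the two notions of randomness that we will compare.

### 2.1. Assumptions on Outcomes, Predictions, and Loss

Let $\mathcal Y$ be a finite set with at least two elements, and let $\Delta$ be the set of distributions on $\mathcal Y$. We write $\langle p,f\rangle=\sum_y p(y)f(y)$, and $y^n$ for the first $n$ terms of $\mathbf y\in\mathcal Y^{\mathbb N}$. A loss is a function $\ell:\mathcal X\times\mathcal Y\to[0,\infty)$, where $\mathcal X$ is any set. The predictions to be tested come from a list $c_1,c_2,\ldots\in\mathcal X$, possibly with repetitions. We assume throughout:

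A1. the Bayes risk $p\mapsto\inf_x\langle p,\ell(x,\cdot)\rangle$ is a computable function on $\Delta$;

A2. the vectors $\ell(c_i,\cdot)$ are uniformly computable;

A3. each $c_i$ minimizes the expected loss under some $p\in\Delta$.

The *regret* of $c_i$ is
$$R_i(p)=\langle p,\ell(c_i,\cdot)\rangle-\inf_x\langle p,\ell(x,\cdot)\rangle .$$
It is convex and computable, and its minimum is $0$. The property $\Gamma(p)=\operatorname{argmin}_x\langle p,\ell(x,\cdot)\rangle$ elicited by $\ell$ records only the zeros of the regret, since $c_i\in\Gamma(p)$ exactly when $R_i(p)=0$.

A *forecaster* is a computable map $F$ from strings $\sigma\in\mathcal Y^*$ to indices in the list. We abbreviate $R_{F(\sigma)}$ to $R_\sigma$.

### 2.2. Random Sequences

**Definition 1** *A* gain process *is a lower semicomputable function $G:\mathcal Y^*\to[0,\infty)$ such that*
$$\langle p,G(\sigma\,\cdot)\rangle-G(\sigma)\le R_\sigma(p)\qquad\text{for all }\sigma\text{ and all }p\in\Delta. \tag{1}$$
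*A sequence $\mathbf y$ is* $\ell$-random for $F$ *if $\sup_n G(y^n)<\infty$ for every gain process $G$.*

By the separation theorem, (1) says that $G(\sigma y)-G(\sigma)=\ell(c_{F(\sigma)},y)-v(y)$, where $v$ lies in the closed convex hull of the vectors dominating some $\ell(x,\cdot)$. So $G$ is the capital of a competitor who is paid the difference in loss, may mix predictions, and may not go bankrupt. For mixable losses this is the notion of Vovk (2015). For log loss it is Martin-Löf randomness with respect to the forecaster's measure.

Define the *price* of $f\in\mathbb R^{\mathcal Y}$ by
$$\rho_\sigma(f)=\max_{p\in\Delta}\,\{\langle p,f\rangle-R_\sigma(p)\}.$$
The map $\rho_\sigma$ is computable and monotone, and it fixes constants. Condition (1) reads $G(\sigma)\ge\rho_\sigma(G(\sigma\,\cdot))$.

### 2.3. Typical Sequences

A *process* is a family $P=(P_\sigma)$ of conditional distributions, and we also write $P$ for the resulting law of $Y_1,Y_2,\ldots$. It is *positive* if every $P_\sigma(y)$ is positive. Its regret along $\mathbf y$ is
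$$C^P_n(\mathbf y)=\sum_{t<n}R_{y^t}(P_{y^t}),\qquad C^P=\lim_n C^P_n .$$
By (1) and optional stopping, every gain process $G$ and bounded stopping time $\tau$ satisfy
$$\mathbb E_P\, G(Y^\tau)\le G(\emptyset)+\mathbb E_P\, C^P_\tau . \tag{2}$$
The analogous bound holds for a process started from any string.

**Definition 2** *A sequence is* typical for $P$ *if it is Martin-Löf random for $P$ relative to some oracle that computes $(P_\sigma)$.*

When no measure is named, Martin-Löf randomness refers to fair signs in $\{-1,1\}^{\mathbb N}$. Let $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. We use the following known facts, relativized to an oracle $\omega$ that computes the processes involved. For F1–F3 see Downey and Hirschfeldt (2010) and Bienvenu et al. (2011).

F1. There is a nested universal Martin-Löf test for $P$. It is uniform in $\omega$ when a fixed total procedure computes $P$ from $\omega$.

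F2. Nonnegative lower semicomputable $P$-supermartingales are bounded on $P$-random sequences. For fair signs, one such supermartingale is unbounded on every nonrandom sequence.

F3. If $\mathbf y$ is $P$-random, its prefix complexity satisfies $\mathrm K(y^n)\ge-\log_2P(y^n)-O(1)$.

F4. (Vovk, 1987.) If $P$ and $Q$ are positive, $\mathbf y$ is $P$-random, and $\sum_nH^2(P_{y^n},Q_{y^n})<\infty$, then $\mathbf y$ is $Q$-random.

## 3. Stochastic Behavior of Random Sequences

We first identify the processes behind $\ell$-random sequences, and then use them to compare losses.

### 3.1. Processes with Finite Regret

**Theorem 3** *A sequence $\mathbf y$ is $\ell$-random for $F$ if and only if it is typical for a process $P$ with $C^P(\mathbf y)<\infty$. The process may be taken positive.*

**Proof** Suppose that such a $P$ exists. Let $G$ be a gain process, and let $K$ be an integer exceeding $G(\emptyset)$ and $C^P(\mathbf y)$. Let $V_k$ be the set of $\mathbf z$ such that $G(z^n)>2^{k+1}K$ and $C_n^P(\mathbf z)<K$ for some $n$. Apply (2), stopping at the first $n$ with $G(Y^n)>2^{k+1}K$ or $C^P_{n+1}\ge K$. This gives $P(V_k)\le2^{-k}$. The $V_k$ therefore form a test relative to any oracle for $P$. As $\mathbf y$ passes this test, $G$ is bounded on $\mathbf y$.

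For the converse, compute for each $\sigma$ a finite set $N_\sigma$ of positive rational distributions such that every $q\in\Delta$ has some $p\in N_\sigma$ with
$$p\ge(1-2^{-|\sigma|-2})\,q,\qquad R_\sigma(p)\le R_\sigma(q)+2^{-|\sigma|}.$$
A fine grid suffices: mix $q$ with a little of the uniform distribution, and round. The space $\Omega=\prod_\sigma N_\sigma$ of processes is effectively compact. For every process $Q$ there is a $P\in\Omega$ with
$$Q\le 2P\ \text{ as measures},\qquad C^P\le C^Q+2. \tag{3}$$

For $P\in\Omega$, let $d^P(\mathbf z)$ count the levels $k\ge1$ of the universal $P$-test, with oracle $P$, that contain $\mathbf z$. Then $\mathbb E_P\,d^P\le1$. Put
$$J(\mathbf z)=\min_{P\in\Omega}\{d^P(\mathbf z)+C^P(\mathbf z)\}.$$
The function being minimized is jointly lower semicomputable. By effective compactness the minimum is attained and $J$ is lower semicomputable. Write $J$ as the increasing limit of uniformly computable functions $J_m\ge0$, where $J_m$ depends on the first $m$ outcomes.

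Let $G_m(\sigma)=J_m(\sigma)$ for $|\sigma|\ge m$, and define $G_m$ on shorter strings by $G_m(\sigma)=\rho_\sigma(G_m(\sigma\,\cdot))$. This recursion then holds for all $\sigma$, and $G_m$ increases with $m$. Let $Q_\sigma$ attain the maximum in the recursion, and choose $P$ by (3). Then
$$G_m(\emptyset)=\mathbb E_Q[J_m-C^Q]\le\mathbb E_Q[d^P+2]\le4 .$$
The limit $G=\sup_mG_m$ is lower semicomputable and satisfies $G(\sigma)\ge\langle p,G(\sigma\,\cdot)\rangle-R_\sigma(p)$ for all $p$. Taking $p$ uniform shows inductively that $G$ is finite, so it is a gain process. Since $G(y^n)\ge J_n(\mathbf y)$, an $\ell$-random $\mathbf y$ has $J(\mathbf y)<\infty$. A minimizer in the definition of $J(\mathbf y)$ is the required process. ■

### 3.2. Comparing Losses

Let $\ell'$ be a second loss, with its own list $c'_i$ and regrets $R'_i$. A forecaster outputs indices, so it can be scored by either loss. Define the *smoothed regret*
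$$\tilde R_i(p)=\min_{q\in\Delta}\{R_i(q)+H^2(p,q)\},$$
and define $\tilde R'_i$ likewise.

**Theorem 4** *The following are equivalent:*

*(i) for every forecaster, every $\ell$-random sequence is $\ell'$-random;*

*(ii) there is a constant $K$ with $\tilde R'_i\le K\tilde R_i$ for all $i$;*

*(iii) there is a constant $K$ with $\tilde R'_i\le KR_i$ for all $i$.*

**Proof** Statements (ii) and (iii) are equivalent because $\tilde R_i\le R_i$ and $\tilde R_i'(p)\le2\tilde R_i'(q)+2H^2(p,q)$.

Assume (iii), let $\mathbf y$ be $\ell$-random, and take a positive $P$ from Theorem 3. Using its oracle, find positive rational $Q_\sigma$ with
$$R'_\sigma(Q_\sigma)+H^2(P_\sigma,Q_\sigma)<KR_\sigma(P_\sigma)+2^{-|\sigma|},$$
where we take $K$ to be an integer. By F4, $\mathbf y$ is typical for $Q$. By Theorem 3 it is $\ell'$-random.

Now suppose (iii) fails. For each $j\ge1$, a search finds an index $i=i_j$ and a positive rational $p=p_j$ with $r_j:=\tilde R'_i(p)>2^jR_i(p)$. As $0<r_j\le2$, we can also find an integer $n_j$ with $1<n_jr_j<4$.

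Let $q^*$ attain $\tilde R'_i(p)$. It is positive, because the square root has infinite slope at zero and $R'_i$ is finite and convex. Put $u=\sqrt{p/q^*}$. Optimality and convexity give $\langle q-q^*,u\rangle\le R'_i(q)-R'_i(q^*)$ for all $q$. Hence
$$b=u-\langle q^*,u\rangle+R_i'(q^*)=u-1+\tfrac12H^2(p,q^*)+R'_i(q^*)$$
satisfies $\langle q,b\rangle\le R_i'(q)$ for all $q$. Also $b\ge-1$ and $b\ge\ln u+r_j/2$, so $\langle p,e^{-b}\rangle\le e^{-r_j/2}$. Lowering $b$ slightly shows that a search will find a rational vector $b_j>-2$ with
$$\max_q\{\langle q,b_j\rangle-R_i'(q)\}<0,\qquad\langle p_j,e^{-b_j}\rangle<e^{-r_j/4}.$$

Divide time into blocks of lengths $n_j$. In block $j$, let the forecaster output $i_j$ and draw the outcomes independently from $p_j$. The total $\ell$-regret is at most $4$, so almost every sequence is $\ell$-random.

Let $S_n$ be the sum of the payoffs $b_j(Y_t)$ up to time $n$, and let $A_n$ be the corresponding sum of the $r_j/4$. Then $e^{A_n-S_n}$ is a supermartingale and $A_n\to\infty$, so $S_n\to\infty$ almost surely. For each integer $m\ge2$, the capital $m+S_n$, frozen when it first falls below $2$, is a gain process for $\ell'$. One of these is unbounded whenever $S_n\to\infty$, so (i) fails. ■

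For log loss, $\tilde R'_i(p)$ lies between $\frac12H^2(p,c'_i)$ and $H^2(p,c'_i)$. So a loss for probability forecasts guarantees Martin-Löf randomness for the forecaster's measure exactly when its regret dominates a positive multiple of squared Hellinger distance.

### 3.3. Regular Predictions and $\Gamma$-gales

From now on the forecaster always predicts a single value $c$, and we drop the subscripts on $R$ and $\rho$. Let $L=\{p:c\in\Gamma(p)\}$.

**Definition 5** *The prediction $c$ is* regular *if $L=\{p\in\Delta:\langle p,\psi\rangle=0\}$ for a computable $\psi:\mathcal Y\to\mathbb R\setminus\{0\}$.*

Here $\psi$ is an identification function; for the mean, $\psi(y)=y-c$. Means, expectiles and ratios of expectations are regular at computable values not attained by a point mass. That restriction cannot be dropped from our principal result, since $\psi(y)=0$ would make the computable sequence $y,y,\ldots$ random.

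**Corollary 6** *Let $c$ be regular. The $\ell$-random sequences are exactly the typical sequences of $\Gamma$-gale differences, meaning processes with every $P_\sigma\in L$, if and only if $R(p)\ge\epsilon\langle p,\psi\rangle^2$ for some $\epsilon>0$ and all $p$.*

**Proof** Such typical sequences are always $\ell$-random, by Theorem 3. For positive $p$, put $a_\pm=\langle p,\max(\pm\psi,0)\rangle$. Reweight $p$ by $a_-$ on $\{\psi>0\}$ and by $a_+$ on $\{\psi<0\}$, and normalize. The result is a positive $q\in L$. Since $a_+-a_-=\langle p,\psi\rangle$ and $a_++a_-\ge\min|\psi|$, we have $H^2(p,q)=O(\langle p,\psi\rangle^2)$. Sufficiency now follows from Theorem 3 and F4.

For necessity, let $\ell'$ be squared loss for the mean of $\psi$, with prediction $0$, so that $R'(p)=\langle p,\psi\rangle^2$. Then every $\ell$-random sequence is $\ell'$-random. As $|\langle p-q,\psi\rangle|\le2\|\psi\|_\infty H(p,q)$, the function $\tilde R'$ dominates a positive multiple of $R'$. Apply Theorem 4. ■

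## 4. A Spread Condition

Let $c$ be regular, and fix a computable positive $p_0\in L$. The reweighting in the last proof provides one. The *spread* at stake $a\ge0$ is
$$s(a)=\rho(a\psi)+\rho(-a\psi).$$
Both terms are nonnegative. The function $s$ is convex with $s(0)=0$, and hence nondecreasing. Put
$$s_k=4^k s(2^{-k}),\qquad \kappa=\sup_{T\ge1}\ \inf_{m\ge0}\ \frac1T\sum_{k=m+1}^{m+T}s_k. \tag{4}$$
Rescaling $\psi$ by a power of two shifts and rescales $(s_k)$, which does not affect whether $\kappa$ is finite. We therefore assume $|\psi|\ge1$.

This section shows that $\kappa$ governs how much regret it takes to bias a single bit.

### 4.1. Narrow Spreads

**Lemma 7** *If $\kappa<\infty$, there is an integer $K$ with the following property. From any rational $\delta>0$ one can compute $n$ and $Z:\mathcal Y^n\to\{-1,1\}$ such that every process $P$ satisfies*
$$(\mathbb E_PZ)^2<\delta+K\,\mathbb E_PC^P_n .$$

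**Proof** It suffices to prove existence. For given $n$ and $Z$, the maximum over $P$ of $(\mathbb E_PZ)^2-K\mathbb E_PC_n^P$ is computable, so a search then finds a suitable pair.

Let $M=3(\kappa+1)$ and let $T$ be large. Take a window of length $3T$ in (4) and discard its first third. This gives $m\ge T$ with $\sum_{k=m+1}^{m+2T}s_k\le MT$.

A *round* consists of $4^i$ steps of weight $2^{-m-i}$ for each $i=1,\ldots,T$. Its squared weights sum to $v=T4^{-m}\le1$. For $0\le j\le T$, the sum of $s(2^{-j}a)$ over the weights $a$ of a round is
$$4^{-m-j}\sum_{i=1}^Ts_{m+i+j}\le4^{-j}Mv. \tag{5}$$
Repeat the round to obtain weights $a_1,a_2,\ldots$, and put $V_t=\sum_{i\le t}a_i^2$ and $S_t=\sum_{i\le t}a_i\psi(Y_i)$. Let $n$ be the first time that $V_n\ge T$. Let $\tau$ be the first time that $|S_t|\ge1$, or $n$ if that is earlier. Take $Z$ to be the sign of $S_\tau$, with the sign of $0$ taken to be $1$.

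Fix $P$, and write
$$C=\mathbb E\,C_n^P,\qquad W=1+\mathbb EV_\tau,\qquad D=\mathbb E\sum_{t\le\tau}a_t\,|\langle P_{Y^{t-1}},\psi\rangle|.$$
We may assume $C\le1$. The definition of $\rho$ gives $a|\langle p,\psi\rangle|\le R(p)+s(a)$. Applying this with $a=2^{-j}a_t$ and using (5), we get
$$D\le2^jC+2^{-j}MW\qquad(0\le j\le T). \tag{6}$$

For large $T$ we have $|S_\tau|\le2$. Also $S_\tau^2\ge V_\tau+2\sum_{t\le\tau}S_{t-1}a_t\psi(Y_t)$, and $|S_{t-1}|<1$ in this sum. Thus $W\le5+2D$. Fix $j_0$ with $2^{j_0}\ge4M$. For $T\ge j_0$, inequality (6) at $j_0$ yields $W\le W_0:=10+2^{j_0+2}$.

If $|S_\tau|\ge1$, then $|Z-S_\tau|\le2^{-T}\|\psi\|_\infty$. Otherwise $|Z-S_\tau|\le1$ and $V_\tau\ge T$, which has probability at most $W_0/T$. Now use (6) with the largest $j\le T$ such that $4^jC\le1$. Then $2^jC\le\sqrt C$ and $2^{-j}\le2\sqrt C+2^{-T}$. Since $|\mathbb ES_\tau|\le D$,
$$|\mathbb EZ|\le(1+2MW_0)\sqrt C+2^{-T}(MW_0+\|\psi\|_\infty)+W_0/T .$$
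Take $K\ge2(1+2MW_0)^2$ and $T$ sufficiently large. ■

### 4.2. Wide Spreads

Call a pair $(M,T)$ of positive integers *valid* if every average of $T$ consecutive terms of $s_1,s_2,\ldots$ is at least $M$. If $\kappa=\infty$, every $M$ belongs to a valid pair.

Let $\|f\|$ be the Euclidean norm of $f$ after its average is subtracted. Define
$$\gamma_\Lambda(f)=\max\{\langle r-p_0,f\rangle-R(r):\ r\in\Delta,\ \|r-p_0\|\le\Lambda\|f\|\}\ \ge0 .$$

**Lemma 8** *There is a rational $\alpha\in(0,1)$ with the following property. If $(M,T)$ is valid, $\Lambda=MT$, and $\Lambda\|f\|\le\alpha$, then*
$$\sum_{k=1}^T4^k\big[\gamma_\Lambda(2^{-k}f)+\gamma_\Lambda(-2^{-k}f)\big]\ge\alpha MT\|f\|^2 .$$

**Proof** Fix a positive rational $\alpha_1\le\frac14\min\{\min p_0,\,1/\|\psi\|\}$. We claim that $\Lambda\|f\|\le\alpha_1$ implies
$$\gamma_\Lambda(f)+\gamma_\Lambda(-f)\ge\alpha_1\min\{s(\alpha_1\|f\|),\ \Lambda\|f\|^2\}. \tag{7}$$
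Write $f=a\psi+h+\text{const}$, with $h$ orthogonal to $1$ and $\psi$. If $\|h\|\ge\|f\|/2$, then $r=p_0+\Lambda h$ lies in $L$ and shows that $\gamma_\Lambda(f)\ge\Lambda\|f\|^2/4$.

Otherwise $|a|\ge\|f\|/(2\|\psi\|)$. Let $q$ attain $\rho(a\psi/2)$, and put $\mu=\langle q,\psi\rangle$. Then $a\mu/2$ is at least both $R(q)$ and $\rho(a\psi/2)$. Let $e$ be the centered version of $\psi$ divided by $\|\psi\|^2$. We have $q=p_0+\mu e+h'$, with $h'$ orthogonal to $1$ and $\psi$, and $\|h'\|\le2$.

For $0\le t\le\alpha_1$, the point $p_0-th'/(1-t)$ lies in $L$. Mixing it with $q$ shows that $r=p_0+t\mu e$ lies in $\Delta$ and has $R(r)\le tR(q)$. Hence $\langle r-p_0,f\rangle-R(r)\ge ta\mu/2$. Taking the largest $t\le\alpha_1$ with $t|\mu|\le\Lambda\|f\|\|\psi\|$ gives
$$\gamma_\Lambda(f)\ge\min\{\alpha_1\rho(a\psi/2),\ \Lambda\|f\|^2/4\}.$$
Adding the same bound for $-f$ proves (7).

For $\|f\|>0$, choose $m\ge0$ with $2^{-m}\le\alpha_1\|f\|<2^{1-m}$. By (7), the $k$th term in the lemma is at least $\frac14\alpha_1^3\|f\|^2\min\{s_{m+k},\Lambda\}$. Validity gives $\sum_{k\le T}\min\{s_{m+k},\Lambda\}\ge MT$. Take $\alpha=\alpha_1^3/4$. ■

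For $0<\theta\le1/2$, a *$\theta$-strategy* chooses a distribution $q_\sigma\in\Delta$ at each string, and draws the next outcome from $(1-\theta)p_0+\theta q_\sigma$. It may start from a given string, or from a distribution on the strings of some length $n_0$. Its *cost* is the expected sum of the terms $\theta R(q_\sigma)$ along the path.

By convexity, the cost bounds the expected regret. For the same reason, when $\theta\le\theta'$ a $\theta$-strategy can be rewritten as a $\theta'$-strategy with the same law and no greater cost.

**Lemma 9** *From a rational $\theta\le1/4$ and positive integers $M,T$ one can compute $\beta>0$ such that the following holds whenever $(M,T)$ is valid. Let $P$ be a $\theta$-strategy run from time $n_0$ to time $N$, and let $Z:\mathcal Y^N\to[-1,1]$ satisfy $\mathbb E_P\operatorname{Var}_P(Z\mid Y^{n_0})\ge1/10$. Then there is a $2\theta$-strategy $P'\le 2P$, with the same starting distribution, for which $g=|\mathbb E_{P'}Z-\mathbb E_PZ|$ satisfies*
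$$g\ge\beta,\qquad\operatorname{cost}(P')\le2\operatorname{cost}(P)+\frac{80\,g^2}{\alpha\theta M}.$$

**Proof** Fix an integer $A\ge2/\min p_0$, so that every conditional probability under $P$ is at least $1/A$. Put $\Lambda=MT$ and $\lambda_0=\alpha/(60A^2\Lambda^2)$.

For $n_0\le t<N$, let $f_t(y)=\mathbb E_P[Z\mid Y^t,Y_{t+1}=y]-\mathbb E_P[Z\mid Y^t]$. The conditional variance of $f_t(Y_{t+1})$ lies between $\|f_t\|^2/A$ and $\|f_t\|^2$. Therefore
$$\|f_t\|\le A,\qquad \tfrac1{10}\le\mathbb E_P\sum_t\|f_t\|^2\le A .$$
The last bound also holds conditionally for the sum beginning at any stopping time.

Apply Lemma 8 to $\lambda_0f_t$, sum over $t$, and take expectations. After replacing $Z$ by $-Z$ if necessary, some $\lambda=2^{-k}\lambda_0$ with $1\le k\le T$ satisfies $\mathbb E_P\sum_t\gamma_\Lambda(\lambda f_t)\ge\alpha M\lambda^2/20$. Let $r_t$ attain $\gamma_\Lambda(\lambda f_t)$, and put $d_t=\langle r_t-p_0,f_t\rangle$. Then
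$$R(r_t)\le\lambda d_t,\qquad0\le d_t\le\Lambda\lambda\|f_t\|^2,\qquad\mathbb E_P\sum_td_t\ge\alpha M\lambda/20 .$$

Obtain $P'$ by adding $\theta(r_t-p_0)$ to the conditional distribution of $P$ at each time $t<\tau$. Here $\tau$ is the first time that the likelihood ratio $\xi_t$ of $P'$ to $P$ leaves $[3/4,5/4]$, or $N$ if it never does. One step multiplies $\xi_t$ by a factor within $A^2\Lambda\lambda\le1/4$ of one. Hence $P/2\le P'\le2P$.

Orthogonality of martingale increments gives
$$\mathbb E_P(\xi_\tau-1)^2\le4A\,\mathbb E_P\sum_t\|r_t-p_0\|^2\le4A^2\Lambda^2\lambda^2 .$$
So $P(\tau<N)\le64A^2\Lambda^2\lambda^2$, and
$$\mathbb E_P\sum_{t\ge\tau}d_t\le64A^3\Lambda^3\lambda^3\le\alpha M\lambda/40 .$$
Telescoping the $f_t$ under $P'$ now gives
$$g=\theta\,\mathbb E_{P'}\sum_{t<\tau}d_t\ge\alpha\theta M\lambda/80\ge\alpha\theta M2^{-T}\lambda_0/80=:\beta .$$

Finally, if $P$ chooses $q_t$, then $P'$ is the $2\theta$-strategy that chooses $(q_t+r_t)/2$ before $\tau$ and $(q_t+p_0)/2$ afterwards. By convexity its cost is at most $2\operatorname{cost}(P)+\lambda g$, and $\lambda\le80g/(\alpha\theta M)$. ■

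## 5. Extracting Martin-Löf Randomness

We now pass from single bits to infinite sequences. To defeat every algorithm with one sequence, we must also handle algorithms that halt only on some inputs. The next two lemmas do this.

### 5.1. Large and Small Sets

An open set $U\subseteq\mathcal Y^{\mathbb N}$ is *large above $\sigma$* if, for all $\theta\in(0,1/2]$ and $b>0$, some $\theta$-strategy started from $\sigma$ has cost less than $b$ and gives $U$ probability greater than $1-b$. Otherwise $U$ is *small above $\sigma$*. For a set $\mathcal D$ of strings, let $[\mathcal D]$ be the set of sequences with a prefix in $\mathcal D$.

**Lemma 10** *Let $U$ be small above $\sigma$.*

*(a) For every gain process $G$ there is an integer $K$ such that $U\cup\{\mathbf z:\sup_nG(z^n)>K\}$ is small above $\sigma$.*

*(b) If $\mathcal D$ is closed under extension and $U\cup[\mathcal D]$ is large above $\sigma$, then $U$ is small above some extension of $\sigma$ in $\mathcal D$.*

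**Proof** Let $(\theta,b)$ witness that $U$ is small. For (a), take $K$ larger than $2(G(\sigma)+b)/b$ and than the values of $G$ on prefixes of $\sigma$. By (2), a strategy of cost less than $b$ gives the added set probability at most $b/2$. So $(\theta,b/2)$ witnesses that the union is small.

If (b) fails, follow a $\theta$-strategy of cost less than $b/2$ that gives $U\cup[\mathcal D]$ probability greater than $1-b/2$. On entering $\mathcal D$, switch to one of cost less than $b/2$ that gives $U$ probability greater than $1-b/2$. The combined strategy contradicts the choice of $(\theta,b)$. ■

We represent a Turing functional by a computable monotone map $\Phi:\mathcal Y^*\to\{-1,1\}^*$. Its output $\Phi(\mathbf y)=\lim_n\Phi(y^n)$ may be finite. Let $W_n$ be the effectively open set on which the output has length at least $n$.

**Lemma 11** *Suppose that $\kappa=\infty$, that $U$ is effectively open, and that each $U\cup W_n$ is large above every extension of $\sigma$. Then for all rational $\theta\in(0,1/2]$ and $b>0$ there is a $\theta$-strategy from $\sigma$ of cost less than $b$ under which, with probability greater than $1-b$, either $\mathbf Y\in U$ or $\Phi(\mathbf Y)$ is infinite and not Martin-Löf random.*

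**Proof** Write $U=[B]$, with $B$ decidable and closed under extension. Put $\eta_M=2560/(\alpha\theta M)$.

*One stage.* Suppose we are given a distribution on extensions of $\sigma$ of length $n_0$, an output position $i_0$, a rational $\epsilon>0$, and a pair $(M,T)$. Let $\beta$ come from Lemma 9 for $(\theta/2,M,T)$, and put $\beta'=\min\{\beta,1/10\}/5$.

A *stage* consists of a rational $\theta$-strategy run until some time $N>n_0$, together with a set $I$ of one or two output positions beyond $i_0$. Its *result* $Z$ is the product of the bits of $\Phi(Y^N)$ in positions $I$, or $0$ if one of them is missing. Let $\delta$ be the total variation distance between the law of $Z$ and a fair sign. We claim that, if $(M,T)$ is valid, some stage satisfies
$$\Pr(Z=0,\ Y^N\notin B)<\epsilon,\qquad\operatorname{cost}<\epsilon+\eta_M\delta^2,\qquad\delta>\beta'. \tag{8}$$

Let $n=i_0+2^{|\mathcal Y|^{n_0}}+1$, and apply the largeness hypothesis at each starting string. This gives a $\theta/2$-strategy $P$ of cost less than $\epsilon/2$ and a time $N$ such that, with probability greater than $1-\epsilon/2$, either $Y^N\in B$ or $|\Phi(Y^N)|\ge n$. For $i_0<i\le n$, let $Z_i$ be the result for $I=\{i\}$. There are three cases.

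1. If some $Z_i$ vanishes with probability at least $1/10$, use $P$ and $I=\{i\}$. Then $\delta\ge1/10$.

2. If some $\mathbb E\operatorname{Var}(Z_i\mid Y^{n_0})\ge1/10$, apply Lemma 9 to $Z_i$ and take $I=\{i\}$. Under one of $P$ and $P'$ we have $|\mathbb EZ_i|\ge g/2$, and hence $\delta\ge g/4$. That strategy satisfies (8).

3. Otherwise each $m_i=\mathbb E[Z_i\mid Y^{n_0}]$ satisfies $\mathbb E[Z_i\operatorname{sgn}m_i]=\mathbb E|m_i|\ge\mathbb Em_i^2>0.8$. So $Z_i=\operatorname{sgn}m_i$ with probability greater than $0.8$. By the choice of $n$, two positions $i\ne i'$ have the same function $\operatorname{sgn}m_i$. Then $Z_iZ_{i'}=1$ with probability greater than $0.6$, and $P$ with $I=\{i,i'\}$ has $\delta>1/10$.

The inequalities in (8) are strict, so the strategy can be made rational. This proves the claim. When the starting distribution is computable, (8) is semidecidable.

*The strategy.* We run stages one after another. Stage $j\ge1$ uses $\epsilon=b2^{-j-1}$ and output positions beyond all those used before. It is chosen as a function of the earlier results, and its starting distribution is the conditional law of the current string given those results. Every extension of $\sigma$ has positive probability, so we can decide which results are possible and compute these conditional laws. After a result $0$, the strategy plays $p_0$ forever.

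The stages are grouped into phases. Phase $l\ge1$ uses an $M$ with $\eta_M\le b2^{-l-3}$, and keeps a guess $T$, initially $1$. It searches in parallel for a stage satisfying (8) and for a window showing that $(M,T)$ is invalid. If it finds such a window, it increases $T$ by one. One of the two searches always succeeds, and $T$ never passes its least valid value. So the values of $\delta$ in the phase are bounded away from zero.

The phase ends when the sum of its $\delta^2$, computed to within $1/2$, exceeds $3/2$. The true sum then lies between $1$ and $3$. Consequently the total cost is at most $b/2+3b/8<b$. The probability of obtaining a result $0$ while $\mathbf Y\notin U$ is at most $b/2$. If no result is $0$, then $\Phi(\mathbf Y)$ is infinite and $\sum_j\delta_j^2=\infty$.

*The test.* Let $z_j$ be the $j$th result, let $\pi_j$ be its law given the earlier results, and put $\mathcal M_j=\prod_{i\le j}2\pi_i(z_i)$. Given any infinite sequence of signs, we can read off the results and compute $\mathcal M_j$, setting it to zero after an impossible result. Each stage uses fresh positions, so $\mathcal M_j$ is a supermartingale under fair signs. The sets $\{\sup_j\mathcal M_j>2^k\}$ therefore form a Martin-Löf test.

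The standard inequality between Hellinger affinity and total variation gives
$$\sum_{z=\pm1}\sqrt{\pi_j(z)/2}\le\sqrt{1-\delta_j^2}\le e^{-\delta_j^2/2}.$$
So under our strategy $\mathcal M_j^{-1/2}\exp(\frac12\sum_{i\le j}\delta_i^2)$, set to zero after a result $0$, is a nonnegative supermartingale. It is almost surely bounded. Hence $\mathcal M_j\to\infty$ almost surely on the event that no result is $0$, and there $\Phi(\mathbf Y)$ fails the test. ■

### 5.2. Principal Result

**Theorem 12** *Assume A1–A3, let $c$ be regular, and define $\kappa$ by (4). The following are equivalent:*

*(i) $\kappa<\infty$;*

*(ii) a single total computable map sends every sequence that is $\ell$-random for $c$ to a Martin-Löf random sequence;*

*(iii) every sequence that is $\ell$-random for $c$ computes a Martin-Löf random sequence.*

**Proof** Assume (i). Cut the input into consecutive blocks, and apply to block $j\ge1$ the function from Lemma 7 with $\delta=2^{-j}$. Let $\mathcal M$ be the universal supermartingale from F2, and put $\Psi=\ln(1+\mathcal M)$. A sign $Z$ with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign. Jensen's inequality therefore gives $\mathbb E\,\Psi(wZ)\le\Psi(w)+\mu^2$ for every string $w$.

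If $\sigma$ consists of $j\ge0$ whole blocks and has output $w$, set $G(\sigma)=(\Psi(w)+2^{-j})/K$. Inside each block, define $G$ backwards by $G(\sigma)=\rho(G(\sigma\,\cdot))$. Then $G$ is nonnegative and lower semicomputable.

At the start of a block, $\rho(G(\sigma\,\cdot))$ is the maximum over processes of the expected value of $G$ at the end of the block, minus the expected regret in the block. By Lemma 7, this is at most
$$(\Psi(w)+2^{-j-1}+2^{-j-1})/K=G(\sigma).$$
So $G$ is a gain process. On an $\ell$-random input, $\mathcal M$ is therefore bounded along the output. This proves (ii), and (iii) follows.

Now suppose $\kappa=\infty$. A *condition* is a pair $(\sigma,U)$ with $U$ effectively open and small above $\sigma$. Starting from the empty string and the empty set, we repeatedly extend $\sigma$ and enlarge $U$ to meet countably many requirements.

- For each $n$, Lemma 10(b), applied to the strings of length at least $n$, makes $|\sigma|\ge n$.
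- For each gain process $G$, Lemma 10(a) adds a set $\{\sup_nG>K\}$ to $U$.
- For each functional $\Phi$ and each level $V_k$ of the universal Martin-Löf test, there are two cases. If some $U\cup W_n$ is small above an extension $\sigma'$ of $\sigma$, pass to $(\sigma',U\cup W_n)$. Otherwise, let $\mathcal D$ be the set of strings $\sigma'$ such that all infinite extensions of $\Phi(\sigma')$ lie in $V_k$. By Lemma 11, $U\cup[\mathcal D]$ is large above $\sigma$. Lemma 10(b) then gives a condition $(\sigma',U)$ with $\sigma'\in\mathcal D$.

Let $\mathbf y$ be the limit of the strings. It lies in none of the sets $U$. Indeed, an open set containing $\mathbf y$ contains all extensions of some prefix of $\mathbf y$, and is therefore large above every longer prefix. So every gain process is bounded on $\mathbf y$, and $\mathbf y$ is $\ell$-random. For each $\Phi$, the output $\Phi(\mathbf y)$ is either finite or in every $V_k$. Thus (iii) fails. ■

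## 6. Applications

### 6.1. Losses That Elicit the Mean

Frongillo and Nobel showed that all Bregman divergences have the same memoryless sequences. Their random sequences can be very different.

**Corollary 13** *Let $\mathcal Y\subset\mathbb Q$, and let $c\notin\mathcal Y$ be a rational between its extremes. For rational $q>1$, let $\ell_q$ be the Bregman divergence of $|x-c|^q$.*

*(a) If $q\le2$, the $\ell_q$-random sequences are the typical sequences of processes with conditional mean $c$. One algorithm extracts a Martin-Löf random sequence from all of them.*

*(b) For $q\ge2$, the class of $\ell_q$-random sequences is strictly increasing in $q$. For every $q>2$ it contains a sequence that computes no Martin-Löf random sequence.*

**Proof** The regret is $R(p)=|\mathbb E_pY-c|^q$. For small $a$, the spread $s(a)$ is a constant multiple of $a^{q/(q-1)}$, so $\kappa<\infty$ exactly when $q\le2$. The mean is Lipschitz in the bounded metric $H$, so $\tilde R$ is comparable to $R$ when $q\ge2$. Apply Corollary 6, Theorem 4 and Theorem 12. ■

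The averages in (4) cannot be replaced by either $\liminf s_k$ or $\limsup s_k$.

**Example.** Let $\mathcal Y=\{-1,1\}$ and $c=0$. Use squared loss, but allow only the predictions $0$ and $\pm2^{-k_i}$, where $0=k_0<k_1<\cdots$ is computable. For $0\le t\le1$, the price $\rho(2t\psi)$ is the linear interpolation of $t^2$ between allowed predictions. It follows that
$$2^{j-2}\le s_{k_i+j-1}\le2^{j-1}\qquad(0\le j<k_{i+1}-k_i).$$
If the gaps $k_{i+1}-k_i$ tend to infinity, then $\kappa=\infty$ although $\liminf s_k<\infty$.

If instead the gaps are unbounded but include arbitrarily long runs of ones, then $\kappa<\infty$ although $\limsup s_k=\infty$. At mean $\mu=2^{-k_i-1}$ we have $R/\mu^2\le2^{2+k_i-k_{i+1}}$, so the condition of Corollary 6 fails. In this case some $\ell$-random sequences are not Martin-Löf random, yet every one of them computes a sequence that is.

### 6.2. Nearly Incompressible Sequences

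The constructions cited in Section 1.1 give sequences of high complexity that compute no random sequence. To our knowledge, their bounds allow a deficiency of at least logarithmic order. Theorem 12 allows any computable unbounded rate, and a bounded deficiency would make the sequence itself random.

**Corollary 14** *For every computable, nondecreasing, unbounded $h:\mathbb N\to\mathbb N$, there is a binary sequence $\mathbf y$ with $\mathrm K(y^n)\ge n-h(n)-O(1)$ that computes no Martin-Löf random sequence.*

**Proof** Compute an increasing sequence $n_j$ with $h(n_j)\ge4^j$, and positive rationals $\epsilon_j\downarrow0$ with $\epsilon_j^2\le1/n_{j+1}$. On $\mathcal Y=\{-1,1\}$ with $c=0$, take the Bregman divergence of
$$r(\mu)=\sum_{j\ge1}2^{-j}(|\mu|-\epsilon_j)_+^2 .$$
Its regret at mean $\mu$ is $r(\mu)=o(\mu^2)$, so $s_k\to\infty$. By Theorems 12 and 3, some $\mathbf y$ that computes no random sequence is typical for a process $P$ whose conditional means along $\mathbf y$ satisfy $\sum_tr(\mu_t)<\infty$.

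We have $\mu^2\le2\epsilon_j^2+2^{j+1}r(\mu)$. Choosing $j$ with $n_j\le n<n_{j+1}$ gives $\sum_{t\le n}\mu_t^2=O(\sqrt{h(n)})$. The $P$-martingale $\prod_t(1+\mu_ty_t)/(1+\mu_t^2)$ is bounded on $\mathbf y$ by F2. Hence $P(y^n)\le2^{-n+O(\sqrt{h(n)})}$, and F3 completes the proof. ■

### 6.3. Prediction Markets

Consider the repeated market of Frongillo and Nobel (2020, Section 6), with one security paying $y\in\mathcal Y\subset\mathbb Q$. Let the cost function $\phi$ be the conjugate of a computable, strictly convex function on the convex hull of $\mathcal Y$. Each market opens in the same rational state $x$, at a price $c=\phi'(x)\notin\mathcal Y$.

With $\psi(y)=y-c$, conjugacy gives $\rho(a\psi)=\phi(x+a)-\phi(x)-ac$. Therefore
$$s(a)=\phi(x+a)+\phi(x-a)-2\phi(x),$$
which is the cost of buying $a$ shares minus the revenue from selling $a$ shares. Gain processes are the fortunes of effective traders who stay solvent.

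Suppose that no such trader grows rich without bound. By Corollary 6, a quadratic lower bound on the regret then makes the outcomes typical for a process with conditional mean $c$. Theorem 12 gives the exact condition for the weaker guarantee that the outcomes compute fair coin tosses: the bid-ask spread must satisfy $\kappa<\infty$.

## 7. Discussion and Future Work

Against finite-window predictors and average loss, only the zeros of the regret matter. Against all effective predictors, its growth near those zeros determines the random sequences. For regular predictions, the same growth determines whether those sequences must contain true randomness.

Two limitations remain. All of our results assume a finite outcome space. Also, while Theorems 3 and 4 cover arbitrary properties, the criterion of Theorem 12 is proved only for regular predictions, whose level sets are hyperplane sections. For vector-valued properties, the direction of narrowest spread may change with the scale, and we do not know the exact criterion.
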